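# Sharp tail conditions for generalized moments in the almost sure central limit theorem for stochastic approximation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic approximation algorithm in $\mathbb R^d$ that converges to an attractive zero, with regularly varying gains. The noise is a martingale difference whose conditional covariance has a nondegenerate limit and whose conditional tails have a square integrable majorant. We give a series test on this majorant under which the almost sure central limit theorem (ASCLT) extends to unbounded functions of a prescribed growth, below the critical Gaussian one. For i.i.d. noise the test is also necessary. For gains $\gamma_n\sim\gamma_0n^{-\alpha}$, the moments of order $r\ge2$ converge when the majorant has a moment of order $2r/(\alpha r+2-2\alpha)$, which never exceeds $2/\alpha$. Under mild additional rate assumptions, the result extends to quasi-convex envelopes that are merely integrable for the limit law.

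## 1. Introduction

Let $S_n$ be the partial sums of i.i.d. real random variables with mean zero and variance one. The ASCLT of Brosamler [5], Schatte [19] and Lacey and Philipp [13] says that, for bounded continuous $f$,

$$\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac1k f\Big(\frac{S_k}{\sqrt k}\Big)=\int f\,d\mathcal N(0,1)\quad\text{a.s.}\tag{1.1}$$

For unbounded $f$, these averages are called generalized moments. Their convergence was studied by Berkes, Csáki and Horváth [3]. Ibragimov and Lifshits [12] obtained (1.1) for continuous functions having a monotone, mildly regular, Gaussian integrable majorant. For martingales, convergence of polynomial moments is due to Bercu [1] and to Bercu, Cénac and Fayolle [2].

We study the same question for the $\mathbb R^d$-valued algorithm

$$Z_{n+1}=Z_n+\gamma_n\big[h(Z_n)+R_{n+1}\big]+\sigma_n\varepsilon_{n+1},\qquad n\ge1,\tag{1.2}$$

where $(Z_n)$, $(R_n)$ and $(\varepsilon_n)$ are adapted to a filtration $(\mathcal F_n)$, and the gains $\gamma_n,\sigma_n>0$ are deterministic. When $Z_n$ tends to a zero $z^*$ of $h$, put

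$$v_n=\frac{\gamma_n}{\sigma_n^2},\qquad U_n=\sqrt{v_n}\,(Z_n-z^*),\qquad s_n=\sum_{k=1}^n\gamma_k,\qquad \mu_n=\frac1{s_n}\sum_{k=1}^n\gamma_k\delta_{U_k}.$$

Pelletier proved the almost sure weak convergence of $\mu_n$ to a Gaussian law $G$ [18], and the convergence of its second moments [17]. In dimension one, Cénac [6] proved that the moments of orders $2p-1$ and $2p$ converge if the noise has bounded conditional moments of some order $m>2p$. Related results for discretized diffusions, based on Lyapunov functions, are due to Lamberton and Pagès [15] and to Pagès and Rey [16].

Our aim is to find how much integrability the noise really needs. Under assumptions (A1)–(A5) below, its conditional tails are dominated by those of a variable $X\in L^2$. For test functions bounded by $\phi(|x|)$, where $\phi$ is a growth function in the sense of Definition 2.1, the relevant condition is

$$\sum_{n\ge1}\mathbb P\big(\phi(\sqrt{\gamma_n}\,X)>s_n\big)<\infty.\tag{S}$$

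We show that (S) is sufficient below the critical Gaussian growth. Under the rate assumption (A6), it is sufficient up to the boundary of $G$-integrability. For i.i.d. noise it is necessary.

For instance, if $\gamma_n\sim\gamma_0/n$, then $X\in L^2$ gives the convergence of all moments, and if $\gamma_n\sim\gamma_0n^{-2/3}$, then $X\in L^3$ does. For this conclusion, [6] needs noise moments of every order.

The proof does not proceed by induction on the power. We approximate the contribution of the small noise increments by the half-sum of two stationary Ornstein–Uhlenbeck processes, and apply the ergodic theorem to each. The use of the ergodic theorem is classical in this subject [5, 13]. Writing a martingale as a half-sum of two Gaussian processes is an idea of Hajek [10]; see Song [20, Lemma 2.4] for a recent vector version. The large increments are controlled by Fuk's inequality [8].

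Section 2 states the assumptions and results, Section 3 treats three examples, and Section 4 contains the proofs.

## 2. Assumptions and main results

We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_n$, and $|\cdot|$ for Euclidean and operator norms. Symmetric matrices are ordered as quadratic forms. We set $\ell_n=\log(e+s_n)$ and $\theta_n=\sqrt{v_{n+1}/v_n}$.

**Definition 2.1.**

1. As in [6, 9], a positive sequence $(u_n)$ belongs to $\mathcal{GS}(a)$ if $n(1-u_{n-1}/u_n)\to a$.
2. A *growth function* is either $\phi(t)=t^2$, or a continuous function $\phi$ on $[0,\infty)$ such that $\phi(t)/t^r$ is positive and nondecreasing on $(0,\infty)$ for some $r>2$.
3. An *envelope* is a continuous function $\Psi:\mathbb R^d\to[0,\infty)$ that is quasi-convex, meaning that its sublevel sets are convex.

Nonnegative convex functions are envelopes, as are nonnegative continuous nondecreasing functions of a seminorm. Our standing assumptions are as follows.

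**(A1)** $Z_n\to z^*$ a.s.

**(A2)** $h(z)=H(z-z^*)+o(|z-z^*|)$ near $z^*$, for a matrix $H$.

**(A3)** $\mathbb E_n\varepsilon_{n+1}=0$ and $\mathbb E_n[\varepsilon_{n+1}\varepsilon_{n+1}^T]\to\Gamma$ a.s., where $\Gamma$ is deterministic and positive definite. There is a variable $X\ge0$ with $\mathbb EX^2<\infty$ such that almost surely, for some $\kappa=\kappa(\omega)<\infty$,

$$\mathbb P_n(|\varepsilon_{n+1}|>t)\le\kappa\,\mathbb P(X>t)\qquad(t\ge0,\ n\ge\kappa).$$

**(A4)** $R_{n+1}=o(v_n^{-1/2}+|Z_n-z^*|)$ a.s.

**(A5)** $(\gamma_n)\in\mathcal{GS}(-\alpha)$ and $(\sigma_n)\in\mathcal{GS}(-\beta)$, with $0<\alpha\le1$ and $\beta>\alpha/2$. The limit $\xi=\lim(n\gamma_n)^{-1}$ exists and is finite. With $\zeta=\xi(\beta-\alpha/2)$, the eigenvalues of $A=H+\zeta I$ have negative real parts.

The limit law is $G=\mathcal N(0,\Sigma)$, where

$$\Sigma=\int_0^\infty e^{tA}\Gamma e^{tA^T}dt.$$

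We put $Q(x)=x^T\Sigma^{-1}x$. Functions of critical growth require one more assumption.

**(A6)** For some $\eta_0\in(0,1]$, one has $h(z)=H(z-z^*)+O(|z-z^*|^{1+\eta_0})$ near $z^*$. Moreover $\theta_n=1+\zeta\gamma_n+O(\gamma_n/\ell_n)$, and almost surely

$$R_{n+1}=O\big(v_n^{-1/2}\ell_n^{-1}+|Z_n-z^*|^{1+\eta_0}\big),\qquad \mathbb E_n[\varepsilon_{n+1}\varepsilon_{n+1}^T]\le\big(1+O(1/\ell_n)\big)\Gamma .$$

**Comments on the assumptions.** We call the noise *i.i.d.* if $\varepsilon_{n+1}$ is independent of $\mathcal F_n$ and its law does not depend on $n$. In that case we always take $X=|\varepsilon_2|$.

If $\sup_n\mathbb E_n|\varepsilon_{n+1}|^m<\infty$ a.s. for some $m>2$, Markov's inequality gives the domination in (A3) with $\mathbb P(X>t)=\min(1,t^{-m})$.

The condition on $\theta_n$ in (A6) is automatic if $\alpha<1$, and also if both gains are constant multiples of powers of $n$. Assumption (A1) is used only to linearize the recursion, so it can be dropped when $h$ is affine and $R_n=0$.

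**Theorem 2.2.** *Assume (A1)–(A5). Let $\phi$ be a growth function satisfying (S), and let $\Psi$ be an envelope such that, for some constant $C_0$,*

$$\Psi(x)\le C_0\big(1+\phi(C_0|x|)\big).\tag{2.1}$$

*Suppose that one of the following holds:*

*(a) $\Psi\le C_0e^{\lambda Q}$ for some $0<\lambda<1/2$;*

*(b) (A6) holds and $\int\Psi\,dG<\infty$.*

*Then, almost surely, for all almost everywhere continuous Borel functions $f$ with $\sup|f|/(1+\Psi)<\infty$,*

$$\lim_{n\to\infty}\frac1{s_n}\sum_{k=1}^n\gamma_kf\big(\sqrt{v_k}\,(Z_k-z^*)\big)=\int f\,dG.\tag{2.2}$$

Condition (S) always holds for $\phi(t)=t^2$. The ASCLT and the quadratic strong law therefore need nothing beyond (A1)–(A5). For faster growth, (S) cannot be weakened.

**Theorem 2.3.** *Assume (A1)–(A5) with i.i.d. noise, and let $\phi$ be a growth function.*

*(i) If (S) fails, then $\limsup_n\int\phi(|x|)\,d\mu_n=\infty$ a.s.*

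*(ii) Under (A6), $\int\phi(|x|)\,d\mu_n$ has a finite almost sure limit if and only if (S) holds and $\int\phi(|x|)\,dG<\infty$. The limit is then this integral.*

For powers, the series test becomes a moment condition.

**Corollary 2.4.** *Assume (A1)–(A5) with $\gamma_n\sim\gamma_0n^{-\alpha}$. For real $r\ge2$, set*

$$m(r,\alpha)=\frac{2r}{\alpha r+2(1-\alpha)}.$$

*If $\mathbb EX^{m(r,\alpha)}<\infty$, then almost surely (2.2) holds for all almost everywhere continuous Borel $f$ with $|f(x)|\le C(1+|x|^r)$. If the noise is i.i.d. and this moment is infinite, then $\limsup_n\int|x|^rd\mu_n=\infty$ a.s.*

A single condition covers all growth rates at once.

**Corollary 2.5.** *Assume (A1)–(A5) and*

$$\sum_n\mathbb P(\gamma_nX^2>\ell_n)<\infty.\tag{2.3}$$

*Then the conclusion of Theorem 2.2 holds for every envelope satisfying (a) or (b). If instead the noise is i.i.d. and (2.3) fails, then $\limsup_n\int e^{c|x|^2}d\mu_n=\infty$ a.s. for every $c>0$.*

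**Remark 2.6.** Condition (2.3) follows from $\mathbb EX^2<\infty$ when $\gamma_n\sim\gamma_0/n$. It also holds if the noise has bounded conditional moments of one order $m>2/\alpha$, because then $\sum\gamma_n^{m/2}<\infty$.

The hypotheses of [6, Theorem 2.2] imply (A1)–(A5) with $d=1$ and $\alpha>1/2$. For $p=1$, that theorem follows from the case $\phi(t)=t^2$. For $p\ge2$, its moment assumption gives $m>4>2/\alpha$. Corollary 2.5 then yields all moments, and also the functions $e^{\lambda Q}$ with $\lambda<1/2$.

## 3. Examples of applications

In this section $\sigma_n=\gamma_n$ and $R_n=0$.

### 3.1. Estimation of a mean

Let $(Y_n)$ be i.i.d. in $\mathbb R^d$ with mean $z^*$ and positive definite covariance $\Gamma$. Consider

$$Z_{n+1}=Z_n+\gamma_0n^{-\alpha}(Y_{n+1}-Z_n),\qquad0<\alpha<1.$$

Here $h$ is affine, (A2)–(A6) hold, and $\Sigma=\Gamma/2$. Theorems 2.2 and 2.3 give the following necessary and sufficient conditions for (2.2).

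| Test function | Condition |
|---|---|
| $\lvert x\rvert^r$, $r>2$ | $\mathbb E\lvert Y_1\rvert^{m(r,\alpha)}<\infty$ |
| $e^{c\lvert x\rvert^a}$, $c>0$, $0<a\le2$, when $G$-integrable | $\mathbb E\big[\big(\lvert Y_1\rvert/\log^{1/a}(e+\lvert Y_1\rvert)\big)^{2/\alpha}\big]<\infty$ |

For the second line, $e^{ct^a}$ agrees for large $t$ with a growth function $\phi$, and $\phi^{-1}(s_n)$ has order $(\log n)^{1/a}$. For $a=2$, the condition is of the type found by Lai [14] for delayed sums.

As a numerical example, when $\alpha=2/3$ the tenth moment converges exactly when $\mathbb E|Y_1|^{30/11}<\infty$.

### 3.2. Estimation of a quantile

Let $(Y_n)$ be i.i.d. with distribution function $F$. Suppose that $F$ is $C^2$ near $z^*$, with $F(z^*)=p$ and $F'(z^*)>0$. Consider

$$Z_{n+1}=Z_n-\gamma_0n^{-\alpha}\big(\mathbf 1_{\{Y_{n+1}\le Z_n\}}-p\big),\qquad 1/2<\alpha\le1,$$

where $2\gamma_0F'(z^*)>1$ if $\alpha=1$. The Robbins–Monro theorem [7] gives (A1). Assumptions (A2)–(A5) hold with $X=1$ and $\Sigma=p(1-p)/(2F'(z^*)-\alpha\xi)$.

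Corollary 2.4 gives $\gamma_n|U_n|^r=O(s_n)$ for every $r$, so $Z_n-z^*$ is bounded by a negative power of $n$. The conditional variance of the noise is $F(Z_n)(1-F(Z_n))$, and (A6) follows. Hence (2.2) holds for every $G$-integrable envelope. For example,

$$\frac1{s_n}\sum_{k=1}^n\gamma_k\,\frac{\exp\big(U_k^2/(2\Sigma)\big)}{1+U_k^2}\longrightarrow\sqrt{\frac{\pi}{2\Sigma}}\quad\text{a.s.}$$

### 3.3. Slowly converging variances

This example shows that the covariance rate $1/\ell_n$ in (A6) cannot be relaxed.

Take $d=1$, $\gamma_n=1/(n+1)$, $h(z)=-z$ and $Z_1=\varepsilon_1$, so that $Z_n$ is the mean of $\varepsilon_1,\dots,\varepsilon_n$. Let the $\varepsilon_n$ be independent with laws $\mathcal N(0,(1+\delta_n)^2)$, where $\delta_n\downarrow0$ and $\delta_n\ell_n\to\infty$. Then $G=\mathcal N(0,1)$. Condition (2.3) holds, as do (A1)–(A6) apart from the covariance rate.

Put $T(t)=G(|x|>t)$, $t_n=\sqrt{\ell_n}$ and $p_n=T(t_n/(1+\delta_n))$. Then $s_np_n\to\infty$ and $p_n/T(t_n-1/t_n)\to\infty$.

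Let $g_k$ be $U_k$ divided by its standard deviation, which is at least $1+\delta_n$ for $k\le n$. Then

$$\mu_n(|x|>t_n)\ge\frac1{s_n}\sum_{k\le n}\gamma_k\mathbf 1_{\{|g_k|>t_n/(1+\delta_n)\}}.$$

For $k\le l$, the correlation of $g_k$ and $g_l$ is at most $C\sqrt{k/l}$. The maximal correlation of a Gaussian pair equals the modulus of its correlation. The right side therefore has mean $p_n$ and variance $O(p_n/s_n)$, so it exceeds $p_n/2$ with probability tending to one.

Choose $n_i\uparrow\infty$ with $p_{n_i}\ge i^3\,T(t_{n_i}-1/t_{n_i})$. Let $\psi_i$ be continuous and nondecreasing, equal to $0$ below $t_{n_i}-1/t_{n_i}$ and to $1$ above $t_{n_i}$. Then

$$\Psi(x)=\sum_i i\,p_{n_i}^{-1}\psi_i(|x|)$$

is a $G$-integrable envelope, and $\limsup_n\int\Psi\,d\mu_n=\infty$ a.s.

## 4. Proofs

The letter $C$ denotes deterministic constants. Unless a norm is specified, $O$ and $o$ are understood pathwise.

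By (A5), $s_n\to\infty$. Sequences in $\mathcal{GS}$ are regularly varying [9], so Karamata's theorem [4] shows that $(s_n)$ is regularly varying of index $1-\alpha$ and that $n\gamma_n=O(s_n)$. In particular, (S) holds for $\phi(t)=t^2$.

Every growth function is an increasing bijection of $[0,\infty)$ and satisfies

$$\phi(ut)\le u^2\phi(t)\qquad(0\le u\le1).\tag{4.1}$$

For a nonnegative sequence $(y_n)$, put

$$\operatorname{Av}(y_n)=\limsup_{n\to\infty} \frac1{s_n}\sum_{k\le n}\gamma_ky_k.$$

We call $(y_n)$ *uniformly integrable* (u.i.) if $\operatorname{Av}((y_n-a)_+)\to0$ as $a\to\infty$. The main task is to show that $(\Psi(U_n))$ is almost surely u.i.

### 4.1. The series test

Set $X_n=\sqrt{\gamma_n}X$, $b_n=\phi^{-1}(s_n)$ and $q=4/\alpha$. Let $W$ be independent of $X$, with $\mathbb P(W>w)=w^{-q}$ for $w\ge1$.

**Lemma 4.1.** *Let $\phi$ be a growth function other than $t^2$. Condition (S) is unchanged when $X$ is replaced by $cX$, $c>0$. If it holds, then*

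$$\sum_n\mathbb E\min\{1,\phi(cX_nW)/s_n\}<\infty\qquad(c>0),\tag{4.2}$$

*and there is $\eta\in(0,\alpha/4]$ such that*

$$\sum_ns_n^{\eta-1}\,\mathbb E\big[X_n\mathbf 1_{\{X_n>s_n^{-\eta}\}}\big]<\infty.\tag{4.3}$$

*Proof.* Let $a_n=b_n/\sqrt{\gamma_n}$. The sequence $a_nn^{-\alpha/3}$ is increasing from some index $n_0$ on. Put $N(x)=\min\{n\ge n_0:a_n\ge x\}$. Then (S) is equivalent to $\mathbb EN(X)<\infty$, and

$$N(wx)\le2w^{3/\alpha}N(x)\qquad(w\ge1).$$

This proves the first claim. It also shows that (S) implies $\mathbb EN(cXW)<\infty$.

For $n\ge i=N(x)$, we have $\phi(\sqrt{\gamma_n}x)\le(\gamma_n/\gamma_i)^{r/2}s_i$. The sequence $\gamma_n^{r/2}/s_n$ is regularly varying of index $-1-\alpha(r/2-1)<-1$. By Karamata's theorem,

$$\sum_n\min\{1,\phi(\sqrt{\gamma_n}x)/s_n\}\le CN(x),$$

which gives (4.2).

To prove (4.3), note that $b_n\le Cs_n^{1/r}$, so by the first claim we may assume $\phi(t)=t^r$. Then $(a_n)$ is regularly varying of index $\iota=\alpha/2+(1-\alpha)/r>1/r$. Fix $p\in(1/\iota,r)$. Karamata's theorem gives $\sum_n\min\{1,(x/a_n)^p\}\le CN(x)$.

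Choose $\eta\in(0,\alpha/4]$ with $p(\eta+1/r)\le1-3\eta$. On $\{X_n>s_n^{-\eta}\}$ we have $X/a_n>s_n^{-\eta-1/r}$. Hence $\pi_n=\mathbb P(X_n>s_n^{-\eta})$ satisfies $\sum s_n^{3\eta-1}\pi_n<\infty$. By two applications of Cauchy–Schwarz, the series (4.3) is at most

$$C\sum_ns_n^{\eta-1}\sqrt{\gamma_n\pi_n}\le C\Big(\sum_n\gamma_ns_n^{-1-\eta}\Big)^{1/2}\Big(\sum_ns_n^{3\eta-1}\pi_n\Big)^{1/2}<\infty.\qquad\square$$

### 4.2. Reductions

Sections 4.2 to 4.6 prove Theorem 2.2.

**Growth.** An envelope is at least $\Psi(x)$ on some closed half-space containing $x$. The $G$-measure of this half-space is at least the standard normal tail at $\sqrt{Q(x)}$. Every $G$-integrable envelope therefore satisfies

$$\Psi\le C_{\lambda'} e^{\lambda' Q}\qquad\text{for all }\lambda'>1/2.\tag{4.4}$$

If $\phi(t)=t^2$, then (a) holds; we work in that case and set $\eta=\alpha/4$. Otherwise we replace $\phi(t)$ by $\min\{\phi(t),t^re^{t^2}\}$. This preserves (S), and by (4.4) it preserves (2.1) with a larger $C_0$. We then take $\eta$ from Lemma 4.1. In all cases,

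$$\phi(t)\le Ce^{2t^2}.\tag{4.5}$$

**Linearization.** By (A5), $\theta_n=1+\zeta\gamma_n+o(\gamma_n)$. Hence (1.2) gives

$$U_{n+1}=e^{\gamma_nA}U_n+\gamma_n\rho_n+\theta_n\sqrt{\gamma_n}\,\varepsilon_{n+1},\qquad\rho_n=o(1+|U_n|).\tag{4.6}$$

We have $\sqrt{v_n}|Z_n-z^*|^{1+\eta_0}\le v_n^{-\eta_0/2}(1+|U_n|^2)$, and $v_n$ grows polynomially. So in case (b),

$$\rho_n=O\big((1+|U_n|)/\ell_n+|U_n|^2/\ell_n^2\big).\tag{4.7}$$

**Localization.** Fix an integer $\kappa\ge1$. In case (a), put $c_n=1+\delta$, where $\delta\in(0,1)$ depends only on $\lambda$ and $\Sigma$ and is chosen in Section 4.6. In case (b), put $c_n=1+\kappa/\ell_n$.

Let $\Omega_n\in\mathcal F_n$ be the event on which the vector $x=\theta_n\sqrt{\gamma_n}\,\varepsilon_{n+1}/c_{n+1}$ satisfies

$$\mathbb E_n[xx^T]\le\gamma_n\Gamma,\qquad\mathbb P_n(|x|>t)\le\kappa\,\mathbb P(X_n>t)\quad(t\ge0).\tag{4.8}$$

Define $e_{n+1}=x\mathbf 1_{\Omega_n}$. These martingale differences always satisfy (4.8). By (A3), and (A6) in case (b), the union over $\kappa$ of the events $\Omega^\kappa=\liminf_n\Omega_n$ has probability one. It suffices to work on one $\Omega^\kappa$.

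Since $c_n/c_{n+1}=1+O(\gamma_n/s_n)$, the sequence $V_n=U_n/c_n$ satisfies, on $\Omega^\kappa$,

$$V_{n+1}=e^{\gamma_nA}V_n+\gamma_n\tilde\rho_n+e_{n+1}.$$

Here $\tilde\rho_n$ obeys the same bounds as $\rho_n$, with $V_n$ in place of $U_n$.

**Truncation.** Put $\tau_n=s_n^{-\eta}$, and note that $\gamma_n=o(\tau_n^2)$. Let $e'_{n+1}$ be $e_{n+1}\mathbf 1_{\{|e_{n+1}|\le\tau_n\}}$ minus its conditional mean, and let $e''_{n+1}=e_{n+1}-e'_{n+1}$. Then

$$|e'_{n+1}|\le2\tau_n,\qquad\mathbb E_n[e'_{n+1}(e'_{n+1})^T]\le\gamma_n\Gamma,\qquad\mathbb E_n|e''_{n+1}|\le m_n:=2\kappa\,\mathbb E[X_n\mathbf 1_{\{X_n>\tau_n\}}].$$

Moreover,

$$\mathbb E_n\big[|e_{n+1}|^2\mathbf 1_{\{|e_{n+1}|>\tau_n\}}\big]\le u_n:=\kappa\,\mathbb E[X_n^2\mathbf 1_{\{X_n>\tau_n\}}]=o(\gamma_n).\tag{4.9}$$

With $s_0=0$ and $\Phi_{n,j}=e^{(s_{n-1}-s_j)A}$, we have $V_n=L'_n+L''_n+D_n$, where

$$L'_n=\sum_{j<n}\Phi_{n,j}e'_{j+1},\qquad L''_n=\sum_{j<n}\Phi_{n,j}e''_{j+1},\qquad D_n=\Phi_{n,0}V_1+\sum_{j<n}\gamma_j\Phi_{n,j}\tilde\rho_j,$$

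and the sums start at $j=1$.

Choose $\nu>0$ with $|e^{tA}|\le Ce^{-2\nu t}$ for $t\ge0$, and put $w_{n,j}=e^{-\nu(s_n-s_j)}$. Then $|\Phi_{n,j}|\le Cw_{n,j}^2$ and

$$\sum_{j<n}\gamma_jw_{n,j}\le C,\quad\sum_{n>j}\gamma_nw_{n,j}\le C,\quad w_{n,j}\tau_j\le C\tau_n,\quad w_{n,j}\ell_j^{-k}\le C\ell_n^{-k}\ \ (k=1,2).\tag{4.10}$$

### 4.3. Small increments

**Lemma 4.2.** *There is a deterministic $K$ such that almost surely $Q(L'_n)\le K\ell_n$ for large $n$. If $\Psi$ is any $G$-integrable envelope, then almost surely, for every $M>0$, the sequence*

$$\sup\{\Psi(L'_n+y):|y|\le M\ell_n^{-1/2}\}\tag{4.11}$$

*is u.i.*

*Proof.* Both claims depend only on the law of $(e'_j)$, so we may work with a copy of this sequence.

*Step 1: embedding.* Take a real Brownian motion with filtration $(\mathcal B_u)$. Generate $e'_{j+1}$ from its conditional law given $e'_2,\dots,e'_j$, using the Brownian increment over $[j,j+1]$ as the source of randomness. Given $\mathcal B_j$, it is centered and has covariance at most $\gamma_j\Gamma$. The process

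$$\mathsf M_u=\sum_{k<j}e'_{k+1}+\mathbb E[e'_{j+1}\mid\mathcal B_u],\qquad j\le u\le j+1,$$

is a continuous martingale. Let $\Lambda_j$ be the increment of its matrix bracket over $[j,j+1]$. By the Itô isometry and the Burkholder–Davis–Gundy inequality, for $p\ge2$,

$$\mathbb E[\Lambda_j\mid\mathcal B_j]\le\gamma_j\Gamma,\qquad\mathbb E[|\Lambda_j|^p\mid\mathcal B_j]\le C_p\gamma_j\tau_j^{2p-2}.$$

For $i\ge0$, put $t_i=i^{1/(1+\eta/4)}$, $\Delta_i=t_{i+1}-t_i$ and $I_i=\{j:t_i<s_j\le t_{i+1}\}$. As $i\to\infty$, we have $\Delta_i\asymp t_i^{-\eta/4}$ and $\tau_j\asymp\Delta_i^4$ on $I_i$. Also $\sum_{I_i}\gamma_j=\Delta_i+o(\Delta_i^8)$.

By Rosenthal's inequality [11, Theorem 2.11], the $L^p$ norm of $\sum_{I_i}(\Lambda_j-\mathbb E[\Lambda_j\mid\mathcal B_j])$ is $O(\Delta_i^4)$ for every $p$. Since $\Delta_i$ decays like a power of $i$, the Borel–Cantelli lemma shows that this sum is almost surely $O(\Delta_i^3)$. Therefore, almost surely for large $i$,

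$$\sum_{j\in I_i}\Lambda_j<\Gamma_i:=\Delta_i(1+\Delta_i)^2\,\Gamma.\tag{4.12}$$

*Step 2: two Gaussian completions.* On the time interval corresponding to $I_i$, stop $\mathsf M$ as soon as $\Gamma_i$ minus the bracket accumulated in that interval ceases to be positive definite. Let $x_i$ be the stopped increment and $\hat\Lambda_i\le\Gamma_i$ its bracket. Take i.i.d. standard Gaussian vectors $g_i$, independent of the Brownian motion, and set

$$x_i^\pm=x_i\pm(\Gamma_i-\hat\Lambda_i)^{1/2}g_i.$$

For $u\in\mathbb R^d$, the variable $\exp(\mathrm i\,u\cdot x_i+u^T\hat\Lambda_iu/2)$ is the terminal value of a bounded martingale starting from $1$. Integrating first over $g_i$, we see that $x_i^\pm$ has law $\mathcal N(0,\Gamma_i)$ conditionally on the Brownian past of the block and on $g_0,\dots,g_{i-1}$.

For each sign, the vectors $x_i^\pm/(1+\Delta_i)$ are thus independent with laws $\mathcal N(0,\Delta_i\Gamma)$. Adding independent bridges, we realize them as the increments over $[t_i,t_{i+1}]$ of a Brownian motion $B^\pm$ with covariance $\Gamma$. Put $\bar B=(B^++B^-)/2$. By (4.12), for large $i$,

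$$\sum_{j\in I_i}e'_{j+1}=(1+\Delta_i)(\bar B_{t_{i+1}}-\bar B_{t_i}).\tag{4.13}$$

*Step 3: approximation.* Take an independent $Y_0\sim G$ and define

$$Y_t^\pm=e^{tA}Y_0+\int_0^te^{(t-u)A}dB^\pm_u,\qquad\bar Y=(Y^++Y^-)/2.$$

Each $Y^\pm$ is stationary and ergodic, with marginal $G$. Its supremum over a unit interval has Gaussian tails, so $Q(Y_t^\pm)\le C\log t$ for large $t$, almost surely.

The maximal partial sum of the $e'_{j+1}$ within $I_i$ has $L^p$ norm $O(\Delta_i^{1/2})$ for every $p$, by Rosenthal's inequality. So does the oscillation of $\bar B$ on $[t_i,t_{i+1}]$. Both are therefore almost surely $O(\Delta_i^{1/3})$.

Let $\Xi_t=\sum_{s_j\le t}e'_{j+1}-\bar B_t$. Its oscillation within a block is $O(\Delta_i^{1/3})$, and by (4.13) its increment over a whole block is $O(\Delta_i^{4/3})$. Its oscillation on $[t,t+1]$ is thus $O(t^{-\eta/12})$. Integration by parts gives

$$\int_0^te^{(t-u)A}d\Xi_u=e^{tA}\Xi_t-\int_0^tAe^{(t-u)A}(\Xi_t-\Xi_u)\,du=O(t^{-\eta/12}).$$

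For $s_{n-1}\le t<s_n$, the left side equals $e^{(t-s_{n-1})A}L'_n-\bar Y_t+e^{tA}Y_0$. Hence

$$\sup_{s_{n-1}\le t<s_n}|L'_n-\bar Y_t|=O(s_n^{-\eta/12})\quad\text{a.s.}\tag{4.14}$$

This proves the first claim.

*Step 4: the ergodic theorem.* Put $\Psi_M(x)=\sup\{\Psi(x+y):|y|\le M/(1+|x|)\}$. We check that $\Psi_M$ is $G$-integrable.

Let $u$ range over the $2d$ vectors of length $M\sqrt d$ along the coordinate axes. Put $T_u(x)=x+u/\max(R,|x|)$, where $R^2\ge2M\sqrt d$. For $|x|\ge R$, the ball defining $\Psi_M(x)$ lies in the convex hull of the points $T_u(x)$, so

$$\Psi_M(x)\le\sum_u\Psi(T_u(x)).$$

Each $T_u$ is the identity plus a $\frac12$-Lipschitz map, and $Q\circ T_u-Q$ is bounded. A change of variables gives $\int\Psi\circ T_u\,dG\le C\int\Psi\,dG$, as required.

Now let $|y|\le M\ell_n^{-1/2}$ and $s_{n-1}\le t<s_n$, with $n$ large. By (4.14), $L'_n+y$ is the midpoint of $Y_t^++y'$ and $Y_t^-+y'$, where $|y'|\le2M\ell_n^{-1/2}$. For a suitable integer $M'$ we have $|y'|\le M'/(1+|Y_t^\pm|)$.

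By quasi-convexity, (4.11) is at most $\max_\pm\Psi_{M'}(Y_t^\pm)$. Denote (4.11) by $y_n$, integrate over $t$, and apply Birkhoff's theorem to $Y^+$ and to $Y^-$. For integer $a$ this gives

$$\operatorname{Av}((y_n-a)_+)\le2\int(\Psi_{M'}-a)_+\,dG,$$

which tends to zero as $a\to\infty$. $\square$

### 4.4. Large increments

We use Fuk's inequality [8, Corollary 3′] in the following form. Suppose that real martingale differences $x_j$ have conditional second moments at most $\alpha_j$ and conditional absolute moments of order $q\ge2$ at most $\beta_j$, where $\alpha_j$ and $\beta_j$ are constants. Then, for $t>0$,

$$\mathbb P\Big(\max_k\sum_{j\le k}x_j\ge t\Big)\le\exp\Big(-\frac{t^2}{C_q\sum\alpha_j}\Big)+\frac{C_q}{t^q}\sum\beta_j.\tag{4.15}$$

**Lemma 4.3.** *Almost surely, $\operatorname{Av}(\phi(c|L''_n|))=0$ for every $c>0$.*

*Proof. Case $\phi\ne t^2$.* We now use the blocks $I_i=\{j:i<s_j\le i+1\}$. Let $M_i$ be the largest norm of a partial sum of the $e''_{j+1}$, $j\in I_i$. For $n\in I_k$, Abel summation within each block gives

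$$|L''_n|\le C\sum_{i\le k}e^{-2\nu(k-i)}M_i\le C\max_{i\le k}e^{-\nu(k-i)}M_i.$$

By (4.1), $\phi(c|L''_n|)\le\sum_{i\le k}e^{-2\nu(k-i)}\phi(c'M_i)$ for some constant $c'$. It suffices to prove that

$$\sum_{i\ge1}\frac1i\,\mathbb E\min\{i,\phi(c'M_i)\}<\infty.\tag{4.16}$$

Indeed, $\sum\phi(c'M_i)/i$ then converges almost surely, and Kronecker's lemma applies.

Put $\bar u_i=\sum_{I_i}u_j$, which tends to zero by (4.9). For $t\ge1$, the probability that $|e_{j+1}|>t$ for some $j\in I_i$ is at most $\kappa\sum_{I_i}\mathbb P(X_j>t)$. The norms of the conditional means of $e_{j+1}\mathbf 1_{\{|e_{j+1}|>t\}}$ add up over $I_i$ to at most $\bar u_i/t$, which is at most $t/2$ for large $i$.

Apply (4.15) to the coordinates of the conditionally centered vectors $e_{j+1}\mathbf 1_{\{\tau_j<|e_{j+1}|\le t\}}$. Since $\mathbb E\min\{1,(X_j/t)^q\}=\mathbb P(X_jW>t)$, we get, for large $i$ and all $t\ge1$,

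$$\mathbb P(M_i>t)\le2d\exp\Big(-\frac{t^2}{C\bar u_i}\Big)+C\sum_{j\in I_i}\mathbb P(X_jW>t).\tag{4.17}$$

Since $\min\{i^\eta,\phi(t)\}\le Ci^\eta t$, we also have

$$\mathbb E\min\{i,\phi(c'M_i)\}\le Ci^\eta\sum_{j\in I_i}m_j+\int_{i^\eta}^i\mathbb P\big(c'M_i>\phi^{-1}(y)\big)\,dy.$$

By (4.5), $\phi^{-1}(i^\eta)\ge\sqrt{\log i}/C$ for large $i$. As $\bar u_i\to0$, the exponential term of (4.17) is eventually at most $i^{-2}$ throughout the range of integration. The general term of (4.16) is therefore at most

$$i^{-2}+C\sum_{j\in I_i}\Big(s_j^{\eta-1}m_j+\mathbb E\min\{1,\phi(c'X_jW)/s_j\}\Big),$$

which is summable by Lemma 4.1.

*Case $\phi=t^2$.* Let $P$ be positive definite with $A^TP+PA=-I$. For large $k$,

$$(L''_{k+1})^TPL''_{k+1}\le(L''_k)^TPL''_k-\tfrac12\gamma_k|L''_k|^2+2(e^{\gamma_kA}L''_k)^TPe''_{k+1}+C|e''_{k+1}|^2.$$

By the martingale strong law, the cross terms sum to $O(1)+o(\sum_{k\le n}\gamma_k|L''_k|^2)$. It remains to show that $\sum_{k\le n}|e''_{k+1}|^2=o(s_n)$.

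Put $y_k=|e_{k+1}|^2\mathbf 1_{\{\tau_k^2<|e_{k+1}|^2\le k\gamma_k\}}$. Since $\sum\mathbb P(X^2>k)<\infty$, we eventually have $|e''_{k+1}|^2\le2y_k+2u_k$. Moreover $\mathbb E_ky_k\le u_k=o(\gamma_k)$, and

$$\sum_k\frac{\mathbb Ey_k^2}{s_k^2}\le C\sum_k\frac{\mathbb E\min(X^2,k)^2}{k^2}<\infty.$$

Martingale convergence and Kronecker's lemma finish the proof. $\square$

At critical growth we also need to know that $L'_n$ and $L''_n$ are rarely large together.

**Lemma 4.4.** *Suppose $\phi\ne t^2$, and set $\delta_0=\eta/(2K)$. Then*

$$\operatorname{Av}\big(e^{(1/2+\delta_0)Q(L'_n)}\,\ell_n|L''_n|\big)=0\quad\text{a.s.}$$

*Proof.* Let $\mathcal U_n$ be the ball of radius $C\sqrt{\ell_n}$ centered at the origin. We choose $C$ so that $\mathcal U_n$ contains the unit ball around $\Sigma^{-1}x$ whenever $Q(x)\le K\ell_n$. For such $x$,

$$e^{Q(x)/2}\le C\int_{\mathcal U_n}e^{u\cdot x-u^T\Sigma u/2}\,du.\tag{4.18}$$

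For $u\in\mathcal U_n$, put $x_j=u\cdot\Phi_{n,j}e'_{j+1}$. By (4.10), $|x_j|\le C\sqrt{\ell_n}\,\tau_n\to0$. Hence, for large $n$ and uniformly in $j<n$ and $u\in\mathcal U_n$,

$$\mathbb E_je^{x_j}\le\exp\Big(\frac{1+o(1)}2\gamma_j\,u^T\Phi_{n,j}\Gamma\Phi_{n,j}^Tu\Big),\qquad\mathbb E_j\big[e^{x_j}|e''_{j+1}|\big]\le2m_j,$$

with a deterministic $o(1)$. The Riemann sums $\sum_{j<n}\gamma_j\Phi_{n,j}\Gamma\Phi_{n,j}^T$ converge to $\Sigma$. Using $|L''_n|\le C\sum_{j<n}w_{n,j}|e''_{j+1}|$ and conditioning successively, we obtain

$$\mathbb E\big[e^{u\cdot L'_n}|L''_n|\big]\le e^{u^T\Sigma u/2}\,s_n^{o(1)}\sum_{j<n}w_{n,j}m_j.$$

Together with (4.18), this gives, for large $n$,

$$\mathbb E\big[e^{(1/2+\delta_0)Q(L'_n)}\ell_n|L''_n|\,\mathbf 1_{\{Q(L'_n)\le K\ell_n\}}\big]\le s_n^{\eta}\sum_{j<n}w_{n,j}m_j.$$

After multiplication by $\gamma_n/s_n$, the right side is summable by (4.10) and (4.3). The indicator eventually equals one by Lemma 4.2, and Kronecker's lemma concludes. $\square$

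### 4.5. The remainder

Put

$$V_n^*=\Big(1+\sum_{j<n}\gamma_jw_{n,j}|V_j|^2\Big)^{1/2},\qquad J_n=L''_n+D_n.$$

We have $|D_n|\le Ce^{-2\nu s_n}|V_1|+C\sum_{j<n}\gamma_jw_{n,j}^2|\tilde\rho_j|$. The bounds on $\tilde\rho_j$, together with (4.10) and Cauchy–Schwarz, give on $\Omega^\kappa$

$$D_n=o(V_n^*),\qquad\text{and in case (b)}\quad D_n=O\big(V_n^*/\ell_n+(V_n^*/\ell_n)^2\big).\tag{4.19}$$

**Lemma 4.5.** *There is $t_*>0$ such that, almost surely on $\Omega^\kappa$,*

$$\operatorname{Av}(\phi(t_*V_n^*))<\infty\qquad\text{and}\qquad\operatorname{Av}(\phi(c|J_n|))=0\quad\text{for every }c>0.$$

*Proof.* By (4.1), the function $\tilde\phi(y)=\int_0^y\phi(\sqrt z)\,dz/z$ is convex and satisfies

$$\phi(\sqrt{y/2})\le\tilde\phi(y)\le\phi(\sqrt y).$$

The weights defining $(V_k^*)^2$ have bounded total mass. Jensen's inequality for $\tilde\phi$, followed by summation using (4.10), yields a constant $C_1$ such that, for all $t>0$,

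$$\sum_{k\le n}\gamma_k\phi(tV_k^*)\le C\sum_{k\le n}\gamma_k\big[\phi(C_1t)+\phi(C_1t|V_k|)\big].\tag{4.20}$$

By (4.5), we can choose $t_*$ so that the envelope $\psi(x)=\phi(3C_1t_*|x|)$ is $G$-integrable. We have

$$\phi(C_1t_*|V_k|)\le\psi(L'_k)+\psi(L''_k)+\psi(D_k).$$

The first two terms have bounded averages, by Lemmas 4.2 and 4.3. The third is $o(\phi(t_*V_k^*))$ by (4.1) and (4.19), so it can be absorbed into the left side of (4.20). This proves the first claim.

The second claim follows from Lemma 4.3 and the inequality $\phi(c|J_n|)\le\phi(2c|L''_n|)+o(\phi(t_*V_n^*))$. $\square$

### 4.6. End of the proof of Theorem 2.2

**Uniform integrability.** Recall that $U_n=c_n(L'_n+J_n)$, and let $\delta\in(0,1)$. In case (a), $\delta$ is the constant in the definition of $c_n$.

At indices where $|J_n|>\delta|L'_n|$, condition (2.1) gives $\Psi(U_n)\le C_0+C_0\phi(C_\delta|J_n|)$. The last term has average zero by Lemma 4.5.

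At all other sufficiently large indices,

$$Q(U_n)\le(1+C_2\delta)\,Q(L'_n),\tag{4.21}$$

where $C_2$ depends only on $\Sigma$.

In case (a), choose $\delta$ so that $\lambda(1+C_2\delta)<1/2$. At these other indices, $\Psi(U_n)\le C_0e^{\lambda(1+C_2\delta)Q(L'_n)}$, which is u.i. by Lemma 4.2. Hence $(\Psi(U_n))$ is u.i.

In case (b), use (4.4) to choose $\delta$ so that (4.21) implies $\Psi(U_n)\le Ce^{(1/2+\delta_0)Q(L'_n)}$. Fix a large $M$ and divide these other indices into three classes.

1. If $|L''_n|>1/\ell_n$, then $\Psi(U_n)\le Ce^{(1/2+\delta_0)Q(L'_n)}\ell_n|L''_n|$. This has average zero by Lemma 4.4.
2. If $V_n^*>M\sqrt{\ell_n}$, then (4.21) and Lemma 4.2 give $|U_n|\le C\sqrt{\ell_n}\le CV_n^*/M$. By (2.1) and (4.1), $\Psi(U_n)\le C_0+CM^{-2}\phi(t_*V_n^*)$.
3. Otherwise, (4.19) gives $U_n-L'_n=(c_n-1)L'_n+c_nJ_n=O(\ell_n^{-1/2})$. By Lemma 4.2, $\Psi(U_n)$ is bounded at these indices by a u.i. sequence.

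It follows that

$$\lim_{a\to\infty}\operatorname{Av}\big((\Psi(U_n)-a)_+\big)\le CM^{-2}\operatorname{Av}(\phi(t_*V_n^*)).$$

Letting $M\to\infty$ shows that $(\Psi(U_n))$ is almost surely u.i. in case (b) as well.

**Identification of the limit.** We follow the generator method of [15]. Applying what precedes to $\phi(t)=t^2$ and $\Psi(x)=|x|^2$ gives $\sup_n\int|x|^2d\mu_n<\infty$ a.s.

Fix $u\in\mathbb Q^d$. Put $g(x)=e^{\mathrm iu\cdot x}$ and $\chi_{n+1}=g(\theta_n\sqrt{\gamma_n}\,\varepsilon_{n+1})$. The domination in (A3) and Taylor's formula give

$$\mathbb E_n\chi_{n+1}=1-\tfrac12\gamma_nu^T\Gamma u+o(\gamma_n).$$

By (4.6),

$$g(U_{n+1})-g(U_n)=\gamma_ng(U_n)\big(\mathrm i\,u\cdot AU_n-\tfrac12u^T\Gamma u\big)+x_{n+1}+o\big(\gamma_n(1+|U_n|^2)\big),$$

where $x_{n+1}=g(e^{\gamma_nA}U_n)(\chi_{n+1}-\mathbb E_n\chi_{n+1})$. These bounded martingale differences have conditional variances $O(\gamma_n)$, so their partial sums are $o(s_n)$.

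Sum the identity and divide by $s_n$. Almost surely, the characteristic function of every limit point $\mu$ of the tight sequence $(\mu_n)$ satisfies

$$(A^Tu)\cdot\nabla\hat\mu(u)=\tfrac12u^T\Gamma u\;\hat\mu(u).$$

This holds for rational $u$, and hence for all $u$ by continuity. Integrating along $t\mapsto e^{tA^T}u$ from $0$ to $\infty$ gives $\hat\mu(u)=e^{-u^T\Sigma u/2}$. Thus $\mu_n\Rightarrow G$ a.s.

Finally, let $f$ be as in the theorem. Weak convergence gives (2.2) for the truncation of $f$ at levels $\pm a$. Since $(|f(U_n)|)$ is u.i. and $f$ is $G$-integrable, we may let $a\to\infty$. The exceptional null set does not depend on $f$. $\square$

### 4.7. Proof of Theorem 2.3

Suppose that (S) fails. By the first claim of Lemma 4.1 and the second Borel–Cantelli lemma,

$$\limsup_n\sqrt{\gamma_n}\,|\varepsilon_{n+1}|/b_n=\infty\quad\text{a.s.}$$

With $C_3=|A|+1$, equation (4.6) gives, for large $n$,

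$$|U_{n+1}-U_n-\theta_n\sqrt{\gamma_n}\,\varepsilon_{n+1}|\le C_3\gamma_n(1+|U_n|).\tag{4.22}$$

We have $b_n\to\infty$, and $b_{n+1}/b_n\to1$ by (4.1). Hence $\limsup|U_n|/b_n=\infty$ a.s.

Fix $M\ge4e^{3C_3}$. For each $k$, define the almost surely finite stopping times

$$T=\min\{n\ge k:|U_n|\ge Mb_n\},\qquad T'=\min\{n:s_n\ge s_T+1\}.$$

Put $\mathcal M_n=\sum_{j=T}^{n-1}\theta_j\sqrt{\gamma_j}\,\varepsilon_{j+1}$. By Doob's inequality, the event $\{\max_{T\le n\le T'}|\mathcal M_n|\le b_k\}$ has probability at least $1-C/b_k^2$. Almost surely, it therefore occurs for infinitely many $k$.

Take such a $k$, sufficiently large. By (4.22), the numbers $y_n=|U_n-\mathcal M_n|+2b_T$ satisfy $y_{n+1}\ge(1-C_3\gamma_n)y_n$ for $T\le n<T'$. Consequently $|U_n|\ge(e^{-3C_3}M-3)\,b_T$ for $T\le n\le T'$. By (4.1),

$$\int\phi(|x|)\,d\mu_{T'}\ge(e^{-3C_3}M-3)^2\,\frac{s_T}{s_{T'}}.$$

Letting $k\to\infty$ and then $M\to\infty$ proves (i).

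In (ii), sufficiency is Theorem 2.2(b) with $\Psi(x)=\phi(|x|)$, and the necessity of (S) is part (i). If $\int\phi(|x|)\,dG=\infty$, the weak convergence $\mu_n\Rightarrow G$ forces $\int\phi(|x|)\,d\mu_n\to\infty$. $\square$

### 4.8. Proofs of the corollaries

For Corollary 2.4, take $\phi(t)=t^r$ and $\Psi(x)=|x|^r$. If $r=2$ or $\alpha=1$, then $m(r,\alpha)=2$ and (S) follows from $\mathbb EX^2<\infty$. Otherwise

$$b_n/\sqrt{\gamma_n}\asymp n^{\alpha/2+(1-\alpha)/r}=n^{1/m(r,\alpha)},$$

so (S) is equivalent to $\mathbb EX^{m(r,\alpha)}<\infty$. Theorems 2.2(a) and 2.3(i) give the two assertions.

For Corollary 2.5, take $\phi(t)=t^3e^{ct^2/2}$. Then $b_n\asymp\sqrt{\ell_n}$, so (S) is equivalent to (2.3) by Lemma 4.1. By (4.4), every $G$-integrable envelope satisfies (2.1), and Theorem 2.2 applies. The converse follows from Theorem 2.3(i), because $\phi(t)\le Ce^{ct^2}$. $\square$
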